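\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\proj}{proj}

\title{Superlinear Memory for Convex Optimization\\ Follows from Two Union Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Marsden, Sharan, Sidford and Valiant that a randomized first-order method for minimizing $1$-Lipschitz convex functions on the $d$-dimensional unit ball needs either $d^{1.25-\delta}$ bits of memory or $\tilde\Omega(d^{1+4\delta/3})$ queries, for every $\delta\in[0,1/4]$. The proof deletes affine pieces from a Gaussian version of their hard function and takes two union bounds. It uses no auxiliary game, resisting oracle or information theory. It also gives the bound already at accuracy $1/d$, whereas the original proof requires error below $d^{-6}$.
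\end{abstract}

\section{Introduction}

A first-order oracle for a convex function $F$ answers a query $x$ with the value $F(x)$ and a subgradient at $x$. Two classical families of methods use such an oracle to minimize a $1$-Lipschitz $F$ over the unit ball of $\R^d$ to accuracy $\epsilon$. Subgradient descent stores $O(d\log(1/\epsilon))$ bits and makes $O(\epsilon^{-2})$ queries. Cutting plane methods make only $O(d\log(1/\epsilon))$ queries, which is optimal for small $\epsilon$ \cite{NY83}, but they store about $d^2$ numbers.

Woodworth and Srebro \cite{WS19} asked whether a single method can have both advantages. Marsden, Sharan, Sidford and Valiant \cite{MSSV22} showed that none can, by reducing a communication game to optimization and analyzing the game through mutual information. Later work improved their tradeoff by more elaborate arguments. Here we prove their theorem in about two pages. The only result we quote is the standard bound on the extreme singular values of a Gaussian matrix.

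\begin{theorem}\label{thm:main}
Consider a possibly randomized first-order algorithm that, for every convex $1$-Lipschitz function, finds a $(1/d)$-optimal point of the unit ball with probability at least $2/3$. If it uses at most $M$ bits of memory, where $M\ge d\ln d$, then it makes $\Omega\big((d^2/M)^{4/3}\big)$ queries in the worst case. In particular, for every $\delta\in[0,1/4]$, it uses at least $d^{1.25-\delta}$ bits or makes $\tilde\Omega(d^{1+4\delta/3})$ queries.
\end{theorem}

Here $\tilde\Omega$ suppresses powers of $\log d$. The last assertion is Theorem~1 of \cite{MSSV22}, which is stated there for some $\epsilon\ge d^{-7}$. The version above covers every $\epsilon\le 1/d$.

\subsection{Technical Overview and Contributions}

The form of the hard function and the overall plan are those of \cite{MSSV22}. The function is the maximum of two terms. The first is a steep barrier built from $\norm{Ax}_\infty$, which confines points of low value to a neighborhood of the null space of a random matrix $A$. The second is a Nemirovski function built from random vectors $v_1,\dots,v_N$, which forces the algorithm to descend through $N$ levels. Let $k\approx M/d$. The plan is to show that passing $k$ levels produces $k$ robustly independent queries near the null space, and that $M$ bits and $d/10$ oracle calls are too few to produce such queries.

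We derive both halves from one observation: \emph{deleting affine pieces that the oracle does not return leaves the run unchanged}. Once a fixed set of the random vectors has been deleted from the function, the run is exactly independent of them. We therefore never need to describe what the algorithm knows.

\begin{itemize}
\item \emph{Deleting Nemirovski vectors.} We define the query that reaches level $j$ by running the algorithm with $v_{j+1},\dots,v_N$ deleted. One Gaussian tail bound shows both that these queries occur in the true run and that they are robustly independent. This replaces the resisting oracle of \cite{MSSV22} and its phases.
\item \emph{Deleting rows of $A$.} A stretch of $d/10$ queries can be replayed from its initial memory state with half of the rows deleted. We take a union bound over the state and the deleted half. This replaces the Orthogonal Vector Game, the reduction from it, and the entropy calculations.
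\item \emph{Gaussian rows.} A fresh Gaussian row is nearly orthogonal to $k$ robustly independent vectors with probability at most $2^{-k}$, as one sees by revealing one inner product at a time. This replaces the extraction of an orthonormal system from the queries and the Hanson--Wright inequality.
\end{itemize}

\subsection{Related Work}

\paragraph{Memory-query tradeoffs}
Blanchard, Zhang and Jaillet \cite{BZJ23a} proved that deterministic algorithms need $\tilde\Omega(d^{5/3}/M^{1/3})$ queries. Chen and Peng \cite{CP23} obtained $d^{4/3-o(1)}/M^{1/6}$ for randomized algorithms at quasipolynomially small $\epsilon$, using an iterated encoding argument. A recent preprint of Menart, Nikolov and Shamir \cite{MNS26} gives $\tilde\Omega(d^2/\sqrt M)$ for randomized algorithms at inverse polynomial $\epsilon$. That query bound is stronger than ours, and we do not recover it. Its proof analyzes a marked subspace game through posterior distributions and packings, and adds the wall function of \cite{BJLLS19} to the instance. Much larger separations are known for the feasibility problem \cite{Bla24,YB26}.

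\paragraph{Counting arguments and continuous barriers}
The closest precedent for our union bound over states and rows is a remark of Chen and Peng \cite[Section~2.3]{CP23}. They note that the Orthogonal Vector Game can be analyzed by enumerating the message, the revealed rows and the remaining rows. A union bound over messages also appears in \cite[Lemma~2]{MNS26}. Rotation-invariant barriers are used in \cite{BZJ23b,Bla24,MNS26}, and \cite[Section~6.1]{BZJ23b} proves a small-ball estimate for orthonormal directions by induction. Blanchard \cite{Bla24} points out the value of keeping the tolerances for independence and orthogonality close to each other. In our proof they differ by a factor of two.

\paragraph{Lower bounds for convex optimization}
The Nemirovski function comes from lower bounds for parallel algorithms \cite{Nem94}. Comparing a run with runs on truncations of the function is a familiar device in lower bounds for parallel, randomized and quantum algorithms; see, for example, \cite{BJLLS19,GKNS21}.

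\subsection{Future Work}

Like \cite{MSSV22}, we charge $\Omega(d)$ queries to each group of $k$ levels. The arguments of \cite{CP23,MNS26} charge nearly that much to a single level, and so apply up to almost quadratic memory. It would be useful to have equally short proofs in that range.

\section{Setup and Overview of Results}

Unmarked norms are Euclidean, and $d$ exceeds an absolute constant. \emph{With high probability} means with probability at least $1-o(1)$, where the $o(1)$ depends only on $d$. A point of the unit ball is \emph{$\epsilon$-optimal} if its value is within $\epsilon$ of the minimum over the ball. An algorithm must work with every valid oracle, so we may choose which subgradient is returned.

\begin{definition}[$M$-bit algorithm \cite{WS19,MSSV22}]
A deterministic \emph{$M$-bit algorithm} has a state in $\{0,1\}^M$ with a fixed initial value. At step $t$ it computes a query in the unit ball from $t$ and its state. It then computes its next state from $t$, the old state and the oracle's answer. These computations are arbitrary measurable maps. A \emph{randomized} algorithm may also read a random string, which is not charged to its memory.
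\end{definition}

We treat the output as one extra query, the last one. Appendix~\ref{app} shows that neither measurability nor the restriction of queries to the ball is needed. The proof uses the memory bound only once every $\lfloor d/10\rfloor$ steps.

\begin{definition}[Rounds]
Let $m=\lfloor d/10\rfloor$, and group the queries into consecutive \emph{rounds} of $m$. An algorithm \emph{carries $B$ bits} if, for each value of its random string and each round, there are at most $2^B$ states in which it can begin that round.
\end{definition}

An $M$-bit algorithm carries $M$ bits. An algorithm with only one round carries $0$ bits, whatever its memory.

\subsection{Proof Components}

Fix positive integers $k$ and $W$ such that
\begin{equation}\label{eq:params}
k\ge 10\ln d\qquad\text{and}\qquad k^4W^3\le d/10^4,
\end{equation}
and set
\[
N=kW,\qquad \gamma=2\sqrt k,\qquad \theta=\frac{\gamma}{4\sqrt d}.
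\]
Note that $W\le N\le d^{1/3}$. Let the rows of $A\in\R^{2m\times d}$ and the vectors $v_1,\dots,v_N\in\R^d$ be independent standard Gaussians. The hard function is
\begin{equation}\label{eq:F}
F(x)=\max\Big\{\,6N\gamma\Big(\frac{\norm{Ax}_\infty}{\theta}-1\Big),\ \ \max_{j\in[N]}\big(v_j^\top x-3j\gamma\big)\Big\}.
\end{equation}

Thus $F$ is a maximum of affine \emph{pieces}, two for each row of $A$ and one for each $v_j$. Fix an order on the pieces in advance. A \emph{subfunction} is the maximum of some of the pieces. The oracle for $F$, or for a subfunction, returns the value and gradient of its first piece that attains the maximum. The following is immediate.

\begin{observation}\label{obs}
If a subfunction contains the piece that the oracle for $F$ returns at $x$, then its oracle gives the same answer at $x$.
\end{observation}

All answers are divided by $48Nd$ before the algorithm sees them. We leave this factor implicit when we speak of the \emph{run} on $F$ or on a subfunction. The next definition is the analogue of the winning condition in the game of \cite{MSSV22}.

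\begin{definition}[Good tuple]
A tuple $(z_1,\dots,z_k)$ of points in the unit ball is \emph{good} if, for every $i\in[k]$,
\[
\norm{Az_i}_\infty\le\theta\qquad\text{and}\qquad \dist\big(z_i,\spn(z_1,\dots,z_{i-1})\big)\ge 2\theta .
\]
\end{definition}

The proof consists of three lemmas. In the last two, we fix a deterministic algorithm that carries $km/2$ bits and is stopped after at most $W$ rounds. All probabilities are over $A$ and $v_1,\dots,v_N$.

\begin{lemma}\label{lem:regular}
With high probability, $\norm{v_j}\le2\sqrt d$ for all $j$, the function $F$ is $48Nd$-Lipschitz, and $F(x^*)=-6N\gamma$ for some $x^*$ with $\norm{x^*}\le1/2$.
\end{lemma}

\begin{lemma}\label{lem:progress}
With high probability, if the run on $F$ has a query $x$ with $F(x)\le-5N\gamma$, then one of its rounds contains a good tuple of queries.
\end{lemma}

\begin{lemma}\label{lem:memory}
With high probability, no round of the run on $F$ contains a good tuple of queries.
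\end{lemma}

Lemmas~\ref{lem:regular} and~\ref{lem:progress} are proved in Section~\ref{sec:progress}, and Lemma~\ref{lem:memory} in Section~\ref{sec:memory}.

\subsection{Main Results}

\begin{theorem}\label{thm:rounds}
Let $k$ and $W$ satisfy \eqref{eq:params}. For every randomized algorithm that carries $km/2$ bits and has at most $W$ rounds, there is a convex $1$-Lipschitz function on which it finds a $(1/d)$-optimal point with probability $o(1)$.
\end{theorem}

\begin{proof}
Fix the random string. With high probability the conclusions of all three lemmas hold. In that case $F/(48Nd)$ is convex and $1$-Lipschitz, and the output has $F>-5N\gamma$ while $F(x^*)=-6N\gamma$. The error on $F/(48Nd)$ therefore exceeds $\gamma/(48d)$, which is at least $1/d$ for large $d$. Averaging over the random string and then fixing $F$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
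Let $k=\lceil30M/d\rceil$, so that $k\ge10\ln d$ and $M\le km/2$. Let $u=(d/(10^4k^4))^{1/3}$. If $u\ge1$, Theorem~\ref{thm:rounds} with $W=\lfloor u\rfloor$ shows that the algorithm needs more than $\lfloor u\rfloor$ rounds. In all cases it needs more than one round. Otherwise it would carry $0$ bits, and Theorem~\ref{thm:rounds} would apply with $W=1$ and with $\lceil10\ln d\rceil$ in place of $k$. So the number of queries, not counting the output, is at least
\[
m\max\{1,\lfloor u\rfloor\}\ \ge\ mu/2\ =\ \Omega\big((d/k)^{4/3}\big)\ =\ \Omega\big((d^2/M)^{4/3}\big).
\]
For the last assertion, take $M=\lceil d^{1.25-\delta}\ln d\rceil$.
\end{proof}

\begin{remark}[The exponent]
The accounting is the same as in \cite{MSSV22}. The offset $\gamma\approx\sqrt k$ is the length of a Gaussian vector projected onto $k$ dimensions. The total offset $N\gamma$ must stay below $\sqrt{d/N}$, the correlation that a unit vector can have with all of the $v_j$ at once. This allows $N\approx(d/k)^{1/3}$ levels, and each round passes fewer than $k$ of them.
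\end{remark}

\section{The Nemirovski Function Forces a Good Tuple}\label{sec:progress}

This section does not use the memory bound.

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
For $r\le d$ and $t\ge 0$, the $r$ singular values of an $r\times d$ standard Gaussian matrix all lie within $\sqrt r+t$ of $\sqrt d$, with probability at least $1-2e^{-t^2/2}$ \cite[Corollary~5.35]{Ver12}. Apply this with $t=\sqrt d/5$ to the matrix formed by the rows of $A$ and the $v_j^\top$, for which $r=2m+N\le d/4$. With high probability its singular values lie in $[\sqrt d/4,\,2\sqrt d]$.

By the upper bound, every row has norm at most $2\sqrt d$. Hence $F$ has Lipschitz constant at most $(6N\gamma/\theta)\cdot2\sqrt d=48Nd$. By the lower bound, the equations $Ax=0$ and $v_j^\top x=-6N\gamma$ for $j\in[N]$ have a solution $x^*$ with
\[
\norm{x^*}\le\frac{6N\gamma\sqrt N}{\sqrt d/4}=48\sqrt{k^4W^3/d}\le\frac12 .
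\]
Substituting in \eqref{eq:F} gives $F(x^*)=-6N\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
For $j\in[N]$, define the level $\ell_j=-(3j+2)\gamma$, and let $F_j$ be the subfunction obtained by deleting the pieces of $v_{j+1},\dots,v_N$. Let $y_j$ be the first query \emph{in the run on $F_j$} at which $F_j\le\ell_j$, or $0$ if there is none. Let $S_j$ be the span of the $y_i$ with $\max\{0,j-k\}<i<j$. The run on $F_j$ is determined by $A,v_1,\dots,v_j$. Hence its queries are independent of $v_i$ for each $i>j$, and $S_j$ is independent of $v_j$.

If $v$ is a standard Gaussian and $S$ is an independent subspace of dimension at most $k$, then $\mathbb E\exp(\norm{\proj_S v}^2/4)\le2^{k/2}$. Markov's inequality gives
\begin{equation}\label{eq:tail}
\Pr\big[\norm{\proj_Sv}>\gamma\big]\le2^{k/2}e^{-k}\le e^{-k/2}\le d^{-5}.
\end{equation}
Apply this to the spaces $S_j$ and to the spans of single queries. By a union bound over at most $N+N^2Wm\le d^2$ events, with high probability the following hold for all $j$:
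\begin{enumerate}
\item[(a)] $v_i^\top x\le\gamma\norm x$ for every $i>j$ and every query $x$ of the run on $F_j$;
\item[(b)] $\norm{\proj_{S_j}v_j}\le\gamma$.
\end{enumerate}
Assume (a), (b) and the conclusion of Lemma~\ref{lem:regular}. Suppose that the run on $F$ reaches a value at most $-5N\gamma$. It then reaches every level, since $-5N\gamma\le\ell_N\le\ell_j$.

\emph{The point $y_j$ is the first query in the run on $F$ at which $F\le\ell_j$.} By (a), at a query $x$ of the run on $F_j$, every deleted piece has value at most $\gamma-3(j+1)\gamma=\ell_j$. So if $F(x)>\ell_j$, the oracles for $F$ and $F_j$ agree at $x$, by Observation~\ref{obs}. By induction on time, the two runs make the same queries up to and including the first one at which $F\le\ell_j$. Before that query $F_j=F>\ell_j$, and at it $F_j\le F\le\ell_j$. So that query is $y_j$.

\emph{Any $k$ consecutive points $y_j$ form a good tuple.} From $F(y_j)\le\ell_j<0$ we get $\norm{Ay_j}_\infty\le\theta$ and $v_j^\top y_j\le-2\gamma$. Split $y_j$ into its components in $S_j$ and $S_j^\perp$. By (b),
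\[
2\gamma\le|v_j^\top y_j|\le\norm{\proj_{S_j}v_j}\,\norm{y_j}+\norm{v_j}\dist(y_j,S_j)\le\gamma+2\sqrt d\,\dist(y_j,S_j).
\]
Thus $\dist(y_j,S_j)\ge\gamma/(2\sqrt d)=2\theta$, and $S_j$ contains all predecessors of $y_j$ in the tuple.

Since the levels decrease, $y_1,\dots,y_N$ are queried in this order in the run on $F$. There are $N=kW$ of them and at most $W$ rounds, so some round contains $k$ consecutive ones.
\end{proof}

\section{A Memory Lower Bound for a Single Round}\label{sec:memory}

\begin{proof}[Proof of Lemma~\ref{lem:memory}]
A \emph{guess} consists of a round $w\in[W]$, a state $s$ in which that round can begin, a set $I$ of $m$ row indices of $A$, and $k$ positions in $[m]$. There are at most $W\cdot2^{km/2}\cdot4^m\cdot m^k$ guesses. Given a guess, delete from $F$ the pieces of the $m$ rows outside $I$, and run round $w$ from state $s$ on this subfunction. Call the guess \emph{correct} if the queries $z_1,\dots,z_k$ at the chosen positions exist and form a good tuple.

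Suppose that a round of the run on $F$ contains a good tuple. The pieces returned in that round come from at most $m$ rows of $A$. Choose $I$ to contain those rows, and let $s$ be the state in which the round began. By Observation~\ref{obs} and induction on time, the run on the subfunction reproduces the round exactly. So some guess is correct.

Now fix a guess. Condition on $v_1,\dots,v_N$ and on the rows in $I$, which together determine $z_1,\dots,z_k$. We may assume that these points exist and satisfy the distance condition for a good tuple. The $m$ deleted rows are still independent standard Gaussians; let $a$ be one of them. Given $a^\top z_1,\dots,a^\top z_{i-1}$, the variable $a^\top z_i$ is Gaussian with standard deviation $\dist(z_i,\spn(z_1,\dots,z_{i-1}))\ge2\theta$. Bounding its density gives
\begin{equation}\label{eq:smallball}
\Pr\big[\,|a^\top z_i|\le\theta\ \big|\ a^\top z_1,\dots,a^\top z_{i-1}\big]\le\frac{2\theta}{2\theta\sqrt{2\pi}}<\frac12 .
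\end{equation}
A correct guess requires $|a^\top z_i|\le\theta$ for all $k$ points and all $m$ deleted rows, which has probability at most $2^{-km}$. Since $k\ge8$, we have $4^m\le2^{km/4}$. So the probability that some guess is correct is at most
\[
W\cdot2^{km/2}\cdot4^m\cdot m^k\cdot2^{-km}\le d\,\big(m2^{-m/4}\big)^k=o(1).\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\appendix

\section{Variants of the Model}\label{app}

Nothing above depends on this appendix. It removes two conventions from the definition of an algorithm.

\subsection{Queries Outside the Ball}

Suppose that queries may lie anywhere in $\R^d$. Add the convex piece $h(x)=6N\gamma(4\norm x-3)$ to $F$, and never delete it. It is $24N\gamma$-Lipschitz and $h(x^*)\le-6N\gamma$, so Lemma~\ref{lem:regular} still holds. If $\norm x>1$, then $h(x)>\gamma\norm x>0$. By (a), the oracles for $F$ and $F_j$ therefore agree at every query of the run on $F_j$ that lies outside the ball, and no such query reaches a level $\ell_j$. The proofs of Lemmas~\ref{lem:progress} and~\ref{lem:memory} are otherwise unchanged.

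Moreover, $F\ge-6N\gamma$ everywhere, so $x^*$ is a global minimizer. Hence Theorem~\ref{thm:main} also holds, at the same accuracy, for unconstrained minimization of functions that have a minimizer in the unit ball. The idea of adding a norm term comes from the appendix of \cite{MSSV22}.

\subsection{Algorithms Given by Arbitrary Maps}

In \cite{MSSV22} the random string is finite and the instance is discrete, so measurability plays no role. To cover arbitrary maps here, round every entry of $A$ and of the $v_j$ to the nearest multiple of $d^{-2}$. The instance then takes countably many values, and its rows remain independent. Each row moves by at most $d^{-3/2}$ and each singular value by at most $1/d$.

All three Gaussian estimates absorb these errors. In Lemma~\ref{lem:regular}, the unrounded singular values lie in $[0.3\sqrt d,\,1.7\sqrt d]$ with high probability. The bound $e^{-k/2}$ in \eqref{eq:tail} remains valid with $0.99\gamma$ in place of $\gamma$. The bound $1/2$ in \eqref{eq:smallball} remains valid for the event $|a^\top z_i|\le1.1\,\theta$.

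\end{document}
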